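# Shared Contexts Limit Personalized Invariance in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Tang, Guo and Zhang let each client of a federation use representations that are invariant on its own contexts, and they bound from below the information gained over global invariance. We bound this gain from above. Suppose that finitely many clients draw on a finite pool of contexts. Let $\rho$ be the maximal correlation between client and context, and let $s$ be the average dimension spanned by a client's context distributions.

For arbitrary representations and finite label sets, we prove that locally invariant predictors lose their invariance on at most an $s^2\rho^2$ fraction of the pool, on average over clients. The leading constant is optimal as $s\to\infty$. For binary labels, the gain over representations invariant on a $1-\varepsilon$ fraction of the pool is therefore at most $\min\{1,s^2\rho^2/\varepsilon\}$ bits. This is tight up to a constant factor when $s\ge5$ and $\varepsilon\le1/8$. If each client's contexts span exactly $s\ge2$ dimensions and satisfy a balance condition, the gain over exact global invariance is zero for $\rho<1/s$, while it can approach a full bit at $\rho=1/s$.

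We also prove an approximate version for the IRMv1 penalty, and show that in linear regression with $d$ features the critical correlation has order $d^{-2}$.

## 1 Introduction

Invariant learning looks for a representation whose relation to the label is the same in all contexts. In a federation this can be demanded of all contexts together, or of each client's contexts separately. Tang, Guo and Zhang [1] call the second choice *personalized invariance*. Their Theorem 1 states that it gains at least $p\delta$ in mutual information if a fraction $p$ of the clients have extra invariant features of information $\delta$. Their Theorem 3 gives an out-of-distribution (OOD) guarantee for clients with enough contexts in general position.

Both theorems assume that client-specific invariances exist. In the framework of [1], however, the clients hold subsets of one common pool of contexts. A shared context must satisfy the invariance constraints of every client that holds it, so the overlap pattern may limit how much the clients' invariances can differ.

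We determine this limit. The distributions may be chosen adversarially after the overlap pattern is fixed, so a client's contexts cannot be treated as a random sample. Our contributions are as follows.

- We prove that local invariance extends, on average, to all but an $s^2\rho^2$ fraction of a finite pool. No general position is needed, and neither the input dimension nor the model class enters. An explicit construction shows that the bound is asymptotically exact (Theorem 1).
- We derive a converse to Theorem 1 of [1]. It is tight up to a constant for binary labels, $s\ge5$ and $\varepsilon\le1/8$ (Theorem 2). For balanced clients of equal rank we find the exact threshold $\rho=1/s$ (Theorem 3).
- We extend the transfer bound to nonzero IRMv1 penalties and approximately low rank (Theorem 4). We also find the order of the critical correlation in the linear model of [1] (Theorem 5).

## 2 Related work

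### 2.1 Personalized Federated Learning and OOD Generalization

Two successors of [1] separate personalized from spurious features under structural causal assumptions [2, 3]. In the centralized setting, Arjovsky et al. [4] introduced invariant risk minimization (IRM) and proved generalization under a general position condition. Rosenfeld et al. [5] determined how many environments IRM needs in a Gaussian model. These works ask when an invariant predictor can be recovered. We know of no earlier upper bound on the gain of personalized invariance in terms of the overlap pattern.

### 2.2 Rank Bounds and Spectral Gaps

The closest mathematical precedent is Forster's sign-rank bound [6]. It puts vectors in radial isotropic position (see also Barthe [7]) and then applies a spectral estimate. We use the same two steps. They give $\rho=\Omega(1/s)$ when the whole pool admits that position in $\mathbb R^{s+1}$ and every client lies in a hyperplane.

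Sylvester–Gallai rank bounds [8, 9] show that many local dependencies, arranged in a design, force a small total dimension. Part 1 of our Theorem 3 is a sharp spectral statement of this kind. Bhojanapalli and Jain [10] complete low-rank matrices from expander samples, with a quadratic dependence on the rank, under incoherence assumptions.

Theorem 1 needs no assumption on position, incoherence or ambient dimension, and it covers the whole range below the threshold. Three further ingredients are borrowed: the decomposition into densest subspaces [11], the orthogonality graph on sign vectors [12], and reweighting to cap leverage scores [13].

## 3 Problem formulation

**Notations.** There are $N$ clients and $K$ contexts. Context $e$ has a law $P_e$ on $\mathcal X\times\mathcal Y$, which is the same for every client that holds it. A *federation* consists of these laws and a distribution $\pi$ on pairs $(i,e)$ with positive marginals. Client $i$ holds the set $S_i=\{e:\pi(i,e)>0\}$. Equal weighting corresponds to $\pi(i,e)=1/(N|S_i|)$ for $e\in S_i$. The *mass* of a set of clients or contexts is its marginal probability. Matrix norms are Frobenius norms.

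### 3.1 Invariant Learning

We consider two models.

**General model.** The label set is finite. A predictor consists of a measurable representation $\Phi$ and a probabilistic classifier $\omega$. It is *invariant on $e$* if $P_e(Y=y\mid\Phi(X))=\omega(y\mid\Phi(X))$ almost surely, that is,
$$P_e(Y=y,\ \Phi(X)\in B)=\int_{\{\Phi(X)\in B\}}\omega(y\mid\Phi(X))\,dP_e\quad\text{for all }y,B.$$
A representation is invariant on a set of contexts if one $\omega$ serves all of them. For binary labels this is the invariance property of [1]. We put $z_e=P_e$.

**Linear model.** Here $X\in\mathbb R^d$ and $Y\in\mathbb R$. Write $\Sigma_e=\mathbb E_eXX^\top\succ0$ and $b_e=\mathbb E_eXY$. A predictor $\theta=\Phi^\top\omega$ is invariant on $e$ if $\Phi(\Sigma_e\theta-b_e)=0$. We put $z_e=(\Sigma_e,b_e)$.

In both models the condition is linear and homogeneous in $z_e$. This gives the following fact.

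> **(L)** A predictor that is invariant on a set of contexts is invariant on every context whose vector lies in the span of their vectors.

Let $V_i=\operatorname{span}\{z_e:e\in S_i\}$. We call $s_i=\dim V_i$ the *rank* of client $i$, and write $s=\mathbb E s_i$. Let $D$ be the dimension spanned by all the $z_e$. A client whose contexts are mixtures of $m$ fixed subpopulations has $s_i\le m$, however many contexts it holds.

### 3.2 Personalized invariance

The *maximal correlation* $\rho\in[0,1]$ is the least number such that every function $f$ of the context satisfies
$$\mathbb E\,\big\|\mathbb E[f\mid i]-\mathbb Ef\big\|^2\le\rho^2\,\mathbb E\|f-\mathbb Ef\|^2. \tag{1}$$
Scalar and matrix-valued $f$ give the same number. It is the second singular value of the matrix $\pi(i,e)/\sqrt{\pi(i)\pi(e)}$. It is therefore symmetric in clients and contexts, and computable from the overlap pattern alone.

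Suppose that each client uses a predictor that is invariant on $S_i$. The *failure rate* $\mathsf F$ is the probability that the predictor of a random client is not invariant on an independently drawn context.

**Theorem 1 (Transfer of invariance).**

1. *For any nonzero vectors $z_e$ in a real vector space, a client $i$ and an independent context $e'$ satisfy*
$$\Pr[z_{e'}\notin V_i]\le s^2\rho^2.$$
*Hence $\mathsf F\le s^2\rho^2$ in both models.*
2. *Let $s_0\ge4$ be an integer and $0<\rho_0\le1/s_0$. Some federation with binary labels has all $s_i\le s_0$, has $\rho\le\rho_0$, and admits locally invariant predictors with*
$$\mathsf F\ge\big(1-O(s_0^{-1/2})\big)s_0^2\rho_0^2.$$
3. *Let $s_0\equiv3\pmod4$ and $1\le k\le s_0^2$. Some federation with binary labels has $D=s_0+1$, all $s_i\le s_0$, at most $k$ contexts per client and $\rho^2\le2/k$, and admits locally invariant predictors with $\mathsf F\ge1-2/\sqrt{s_0}$.*

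**Remark 1.** Suppose instead that a client draws $k$ contexts independently from a fixed pool. Its expected failure rate is then at most $D/(k+1)$, because at most $D$ of any $k+1$ vectors lie outside the span of the others. So order $D$ random contexts suffice. Parts 1 and 3 show that order $D^2$ contexts are sufficient, and in general necessary, when one knows only that $\rho^2\le2/k$.

## 4 Limits of personalization

### 4.1 Construction Design

Our examples come from one family. Let $n$ be a positive multiple of 4, and let
$$G=\{x\in\{\pm1\}^n:\ x_1=1,\ \textstyle\prod_jx_j=1\}.$$
For $a,b\in(0,1]$, define the configuration $\mathcal H(n,a,b)$ in $\mathbb R^{n+1}$ as follows.

- Each $x\in G$ is a context, with vector $(x,0)$. A further *base context* has vector $(1,0,\dots,0,1)$.
- Each $g\in G$ is a client of mass $b/|G|$. It puts weight $1-a$ on the base context and spreads weight $a$ uniformly over $\{x\in G:x\perp g\}$.
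- One more client has mass $1-b$. It puts weight $1-a$ on the base context and spreads weight $a$ uniformly over $G$.

Clients and contexts of mass zero are omitted. Lemma 4 in the Appendix turns these vectors into data distributions.

### 4.2 Theoretical analysis

Work first in the general model. Let $\mathcal I_i$ be the set of representations invariant on $S_i$. Let $\mathcal I_g^\varepsilon$ be the set of those invariant on some set of contexts of mass at least $1-\varepsilon$. The *gain of personalization* is
$$\Gamma_\varepsilon=\mathbb E_i\Big[\sup_{\Phi\in\mathcal I_i}I_i(Y;\Phi)-\sup_{\Phi\in\mathcal I_g^\varepsilon}I_i(Y;\Phi)\Big].$$
Here $I_i$ is mutual information in bits under a fixed mixture of contexts, such as the client's own mixture or the pooled one. Our results hold for every such choice. The quantity $\Gamma_0$ is our version of the gap in Theorem 1 of [1].

**Theorem 2 (Information gain).**

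1. *Every federation satisfies $\Gamma_\varepsilon\le\min\{1,s^2\rho^2/\varepsilon\}\log_2|\mathcal Y|$ for $0<\varepsilon<1$.*
2. *Let $s_0\ge5$ be an integer, $0<\rho_0\le1$ and $0<\varepsilon\le1/8$. Some federation with binary labels has all $s_i\le s_0$, has $\rho\le\rho_0$, and has*
$$\Gamma_\varepsilon\ge\tfrac1{40}\min\{1,s_0^2\rho_0^2/\varepsilon\}.$$

The allowance $\varepsilon$ is there because one rare context can break exact global invariance. A diversity condition removes the need for it.

**Assumption 1 (Balance).** For every client $i$ and every subspace $U\subseteq V_i$, we have $\Pr[z_e\in U\mid i]\le\dim U/s_i$.

This holds if each client weights its contexts equally and any $s_i$ of them are linearly independent. It is a different condition from the linear general position of [4].

**Theorem 3 (Exact threshold).**

1. *If nonzero vectors $z_e$ satisfy Assumption 1, all $s_i\le s_0$, and $D>s_0$, then*
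$$\rho^2\ge\frac{D-s_0}{s_0(D-1)}.$$
*Equality is attained for all integers $D>s_0\ge2$.*
2. *If Assumption 1 holds, all $s_i=s$, and $\rho<1/s$, then every locally invariant predictor is invariant on the whole pool. In particular, $\Gamma_0=0$.*
3. *For every integer $s\ge2$ and every $\eta>0$, some federation with binary labels satisfies Assumption 1 and has all $s_i=s$, $\rho=1/s$ and $\Gamma_0\ge1-\eta$. If $s\equiv3\pmod4$, each client can hold $\frac12\binom{s+1}{(s+1)/2}$ distinct contexts.*

**Remark 2.** Under the conditions of part 2, the heterogeneity assumption of [1] cannot hold on the pool, whatever the model class.

The objective of [1] penalizes violations of invariance and does not forbid them. For a model $f$ and a loss $\ell$, put $\psi_f(x,y)=\partial_w\ell(wf(x),y)|_{w=1}$. The IRMv1 penalty on context $e$ is $\operatorname{pen}_e(f)=(\mathbb E_e\psi_f)^2$.

Let $\bar P$ be the pooled law, and identify $z_e$ with $dP_e/d\bar P\in L^2(\bar P)$. Put $M_i=\mathbb E[z_e\otimes z_e\mid i]$. For $\gamma>0$, the average *effective rank* is
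$$s(\gamma)=\mathbb E\operatorname{tr}\big(M_i(M_i+\gamma I)^{-1}\big)\le s.$$
We set $s(0)=s$.

**Theorem 4 (IRMv1 penalty).** *Let $\gamma\ge0$, $\bar s\ge s(\gamma)$, and $\varepsilon>0$ with $\varepsilon\ge\bar s\rho^2$. There are a set $E'$ of contexts of mass at least $1-2\varepsilon$ and a set of clients of mass at least $1-8\bar s^2\rho^2/\varepsilon$ with the following property. For each of these clients $i$ and every $f$ with $\psi_f\in L^2(\bar P)$,*
$$\sum_{e\in E'}\pi(e)\operatorname{pen}_e(f)\le2\sum_{e\in S_i}\pi(e\mid i)\operatorname{pen}_e(f)+\gamma\|\psi_f\|^2_{L^2(\bar P)}.$$

When $\bar s\rho$ is small, the local penalty of most clients therefore controls the penalty on most of the pool, for all models at once.

**Theorem 5 (Linear model).** *In the linear model, $\mathsf F\le\frac14d^2(d+3)^2\rho^2$. Conversely, for every $d\ge9$ with $d\equiv1\pmod8$, there is a federation of Gaussian contexts with $\rho\le17/d^2$ in which each client has exactly one nonzero invariant predictor, and these predictors have $\mathsf F=1-O(d^{-1/2})$.*

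This example follows the structural equation model of [1], with one invariant feature per client. We do not claim that it meets the rank and general position hypotheses of their Theorem 3.

## 5 Examples and scope

**Evenly shared contexts.** Suppose that all weights are equal, each client holds $k\ge2$ contexts, and every pair of contexts is held by equally many clients. Two distinct contexts of a random client then form a uniformly random pair. Expanding the square in (1) gives
$$\rho^2=\frac1k-\frac{k-1}{k(K-1)}=\frac{K-k}{k(K-1)}<\frac1k. \tag{2}$$
Hence $\mathsf F\le s^2/k$. For balanced clients of rank $s$, the condition $k\ge s^2$ forces $\Gamma_0=0$.

Varying the color probability in Colored MNIST produces mixtures of two fixed laws, so such a family has rank 2. If each client's contexts form a family of this type, four distinct contexts per client in an evenly shared pool already rule out any gain.

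**Scope.** Applied to linearly independent vectors, Theorem 3 shows that (2) is the least possible $\rho^2$ for clients that weight $k$ contexts equally. In a large pool, Theorem 1 is thus informative only when $k$ is at least of order $s^2$.

A client-specific transformation of the data creates different contexts. In the experiments of [1] no context is shared, so $\rho=1$ and our bounds do not restrict them. Finally, the examples in Theorems 1–3 use exact invariance, as does Theorem 1 of [1], and their contexts may be very close to one another.

## 6 Conclusion

In a finite pool of shared contexts, the product $s\rho$ limits how personal an invariance can be. When it is small, local invariances hold on most of the pool. For balanced clients of equal rank and binary labels, the supremum of the gain jumps from zero to one bit at $s\rho=1$.

## A Appendix

### A.1 Lemmas for the upper bounds

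The first lemma is a limiting form of the Barthe–Forster theorem [6, 7]. We include the standard proof.

**Lemma 1.** *Let finitely many vectors $y_e\in\mathbb R^m$ carry positive weights $\mu_e$ that sum to 1. Suppose that each subspace $U$ contains weight at most $\dim U/m$. Then there are unit vectors $x_e\in\mathbb R^m$ with $\sum_e\mu_ex_ex_e^\top=I/m$ such that, for every index set $S$,*
$$\operatorname{rank}(x_e)_{e\in S}\le\operatorname{rank}(y_e)_{e\in S}.$$

*Proof.* Put $c=m\mu$. Its entries are nonnegative and sum to $m$, and $\sum_{e\in S}c_e\le\operatorname{rank}(y_e)_{e\in S}$ for every $S$. Edmonds' theorem [14] states that such a vector is a convex combination of indicator vectors of bases.

Let $M(u)=\sum_e\exp(u_e)y_ey_e^\top$. By the Cauchy–Binet formula,
$$\det M(u)=\sum_{B\text{ a basis}}\det(y_B)^2\exp\Big(\sum_{e\in B}u_e\Big)\ge C\exp\langle c,u\rangle,$$
where $C>0$ does not depend on $u$. The smooth function $\log\det M(u)-\langle c,u\rangle$ is thus bounded below, so its gradient tends to zero along some sequence.

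Its partial derivatives are $\|y'_e\|^2-c_e$, where $y'_e=\exp(u_e/2)M(u)^{-1/2}y_e$. These vectors satisfy $\sum_ey'_ey_e'^\top=I$, so they are bounded. Pass to a convergent subsequence and put $x_e=\lim y'_e/\sqrt{c_e}$. Ranks cannot increase in the limit. ∎

We now split an arbitrary pool of nonzero vectors into parts to which Lemma 1 applies. Let $Z$ be their span and put $U_0=\{0\}$. While $U_{l-1}\ne Z$, choose a subspace $U_l$ with $U_{l-1}\subsetneq U_l\subseteq Z$ that maximizes $\sigma_l=w_l/m_l$, where
$$w_l=\Pr[z_e\in U_l\setminus U_{l-1}],\qquad m_l=\dim U_l-\dim U_{l-1}.$$
Only finitely many ratios occur, so a maximizer exists. The process ends at some $U_L=Z$, and
$$\sigma_1\ge\dots\ge\sigma_L>0,\qquad\sum_l\sigma_lm_l=1,\qquad\sum_lm_l=D. \tag{3}$$
The ratios are nonincreasing because $\sigma_{l+1}>\sigma_l$ would make $U_{l+1}$ a better choice at step $l$.

Say that $e$ has *level* $l$ if $z_e\in U_l\setminus U_{l-1}$. Let $r_{il}\le m_l$ be the rank, modulo $U_{l-1}$, of the level-$l$ vectors held by client $i$. Put $r_l=\mathbb E r_{il}$. Since $r_{il}\le\dim(V_i\cap U_l)-\dim(V_i\cap U_{l-1})$,
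$$\sum_lr_l\le s. \tag{4}$$

**Lemma 2.** *Put $t_l=\rho^2+(1-\rho^2)\sigma_l$. Then $w_l\le r_lt_l$ for every $l$.*

*Proof.* Consider the level-$l$ vectors in $U_l/U_{l-1}$, with weights $\pi(e)/w_l$. By the maximality of $\sigma_l$, they satisfy the hypothesis of Lemma 1. Let $x_e$ be the resulting unit vectors.

Define $f(e)=x_ex_e^\top$ on level $l$ and $f(e)=0$ elsewhere. Then
$$\mathbb Ef=\sigma_lI,\qquad\|\mathbb Ef\|^2=\sigma_lw_l,\qquad\mathbb E\|f\|^2=w_l.$$
For $A_i=\mathbb E[f\mid i]$, inequality (1) gives
$$\mathbb E\|A_i\|^2\le\sigma_lw_l+\rho^2(w_l-\sigma_lw_l)=w_lt_l.$$
The matrix $A_i$ has rank at most $r_{il}$, so $\operatorname{tr}A_i\le\sqrt{r_{il}}\,\|A_i\|$. By Cauchy–Schwarz, $w_l=\mathbb E\operatorname{tr}A_i\le\sqrt{r_lw_lt_l}$. ∎

### A.2 Lemmas for the constructions

The set $G$ is a group under coordinatewise multiplication. Its characters are $\chi_S(x)=\prod_{j\in S}x_j$ with $|S|$ even, where $S$ is identified with its complement. Let $Tf(g)$ be the average of $f$ over $\{x\in G:x\perp g\}$. This set makes up a fraction
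$$c_n=2^{1-n}\binom n{n/2}\le\frac2{\sqrt n}$$
of $G$.

**Lemma 3.**

1. *$T\chi_S=\mu_S\chi_S$, and the largest $|\mu_S|$ over nontrivial characters is $1/(n-1)$.*
2. *The uniform distribution on $\{x\in G:x\perp g\}$ spans $g^\perp$ and is balanced.*
3. *Every proper subspace of $\mathbb R^n$ misses at least a quarter of $G$.*
4. *The configuration $\mathcal H(n,a,b)$ has $\rho^2=ab/(n-1)^2$.*

*Proof.* (1) The operator $T$ is convolution with the uniform distribution on zero-sum vectors $y$, so $\mu_S=\mathbb E\chi_S(y)$. Let $|S|=2j$. By symmetry we may fix $y$ and average over all sets of size $2j$. Comparing coefficients in $\prod_k(1+ty_k)=(1-t^2)^{n/2}$ gives
$$\mu_S=(-1)^j\binom{n/2}{j}\Big/\binom n{2j}=(-1)^j\prod_{k=1}^j\frac{2k-1}{n-2k+1}.$$
After complementing $S$, we may assume $1\le j\le n/4$. The first factor is $1/(n-1)$ and the others are at most 1.

(2) The case $j=1$ gives $\mathbb E xx^\top=(nI-gg^\top)/(n-1)$, whose range is $g^\perp$. If $\Pi$ is the orthogonal projection onto $U\subseteq g^\perp$, then
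$$n\Pr[x\in U]\le\mathbb E\|\Pi x\|^2=\frac{n\dim U}{n-1}.$$

(3) For $n=4$, the set $G$ is an orthogonal basis. For $n\ge8$, let $x$ be a uniform element of $G$ times an independent random sign. Any four coordinates of $x$ are independent uniform signs. For $c\ne0$, the variable $W=\langle c,x\rangle$ therefore has $\mathbb EW^4\le3(\mathbb EW^2)^2$ and $\mathbb EW^2>0$. Cauchy–Schwarz gives $\Pr[W\ne0]\ge1/3$.

(4) Let $f$ have mean zero, and let $\bar f$ be its average over $G$. Its conditional mean is $aT(f-\bar f)(g)$ on client $g$, and zero on the remaining client. By part 1,
$$\mathbb E(\mathbb E[f\mid i])^2\le\frac{ba^2}{(n-1)^2}\operatorname{Var}_G f\le\frac{ab}{(n-1)^2}\mathbb Ef^2.$$
Equality holds for $\chi_{\{1,2\}}$, extended by zero to the base context. ∎

**Lemma 4 (Realization).** *Consider a configuration whose vectors $z_e$ have first coordinate 1 and span a space $Z$, with $V_i\ne Z$ for some client. For every $\eta>0$, there is an injective linear map on $Z$ that sends each $z_e$ to a probability law with finite inputs and binary labels, such that the following hold.*

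1. *Each client with $V_i\ne Z$ has a predictor that is invariant on $e$ exactly when $z_e\in V_i$. Its representation carries at least $1-\eta$ bits about $Y$ under every mixture of contexts.*
2. *A representation that is invariant on a spanning set of contexts is independent of $Y$ under every mixture of contexts.*

*Proof.* Let $Z_0\subset Z$ consist of the vectors with first coordinate 0. Each proper $V_i$ contains a vector outside $Z_0$, so $V_i\cap Z_0$ is a proper subspace of $Z_0$. Choose $v\in Z_0$ outside all proper $V_i$.

For each such client, choose a linear functional $\ell_i$ that vanishes on $V_i$, is nonzero on every $z_e\notin V_i$, and has $\ell_i(v)=1$. A generic functional vanishing on $V_i$ works after scaling. Add further functionals with value 1 at $v$ until the list $(\ell_j)_{j\in J}$ spans the dual of $Z$. Fix one member $t$ of the list and one context vector $\bar z$.

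Let $Q$ be the law of $\xi\in\{\pm1\}^J$ with independent coordinates, each equal to $-1$ with probability $\alpha\in(0,1/2)$. Let $Q^-$ be the law of $-\xi$. Let $\delta_0$ be the point mass at the all-ones vector, and $\delta_j$ the point mass at the vector whose only $-1$ is in place $j$. For $z$ with first coordinate 1, put
$$Q_z=Q+h\,t(z-\bar z)\frac{Q^--Q}{1-2\alpha}+h\sum_{j\in J}(\ell_j-t)(z-\bar z)\,(\delta_j-\delta_0).$$
Since $Q$ has full support, every $Q_{z_e}$ is a probability law when $h>0$ is small. Moreover,
$$Q_z(\xi_j=-1)=\alpha+h\,\ell_j(z-\bar z). \tag{5}$$

Draw $Y$ uniformly from $\{\pm1\}$, draw $\xi\sim Q_z$ independently, and set $X=Y\xi$. The joint law is affine in $z$, so it extends to a linear map from $Z$ to signed measures. A vector in the kernel has first coordinate 0, because that coordinate is the total mass. By (5), every $\ell_j$ then vanishes on it. The map is therefore injective.

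For part 1, take $\Phi_i(X)=X_i$. It is a binary symmetric observation of $Y$ with error probability (5). The classifier corresponding to error probability $\alpha-h\ell_i(\bar z)$ gives the true conditional law on $e$ exactly when $\ell_i(z_e)=0$. For small $\alpha$ and $h$, the information is at least $1-\eta$ under every mixture.

For part 2, let $P$ and $P^-$ be the joint laws built from $Q$ and $Q^-$. The image of $\bar z$ is $P$, and the image of $v$ is a nonzero multiple of $P^--P$. By linearity, a predictor invariant on a spanning set is invariant under $P$, under $P^-$, and on every context. But $P^-(x,y)=P(x,-y)$, and $P$ has full support. Hence $\omega(1\mid\Phi(x))=1-\omega(1\mid\Phi(x))$ for every $x$. So $Y$ is uniform given $\Phi(X)$ in every context, and thus in every mixture. ∎

Because the map is injective, realization preserves ranks, incidences and balance.

### A.3 Proof of Theorem 1

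**Part 1.** Call level $l$ *deficient* for client $i$ if $r_{il}<m_l$. If no level before $l$ is deficient, induction on the level shows that $U_{l-1}\subseteq V_i$. In particular, a client with no deficient level has $V_i=Z$.

Suppose that $l$ is the first deficient level of client $i$. By Lemma 2, (3) and (4), the mass of the contexts outside $V_i$ is at most
$$\sum_{j\ge l}w_j\le\sum_{j\ge l}r_jt_j\le s\,t_l.$$
Let $v_l$ be the mass of the clients whose first deficient level is $l$. Then $\sum_lv_l\le1$ and $v_l\le m_l-r_l$. Therefore
$$\Pr[z_{e'}\notin V_i]\le s\sum_lv_lt_l\le s\Big(\rho^2+(1-\rho^2)\sum_l\sigma_l(m_l-r_l)\Big). \tag{6}$$

Summing Lemma 2 over all levels gives $1\le\rho^2s+(1-\rho^2)\sum_l\sigma_lr_l$. Since $\sum_l\sigma_lm_l=1$, it follows that
$$(1-\rho^2)\sum_l\sigma_l(m_l-r_l)\le(1-\rho^2)-(1-\rho^2s)=\rho^2(s-1).$$
Substituting this in (6) gives $s^2\rho^2$. The bound on $\mathsf F$ follows from (L).

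**Part 2.** Let $n$ be the largest multiple of 4 with $n\le s_0$, and put $a=(n-1)^2\rho_0^2<1$. Realize $\mathcal H(n,a,1)$ by Lemma 4. By Lemma 3, every client has rank $n$, and $\rho=\rho_0$. The predictor of client $g$ fails exactly on the contexts $x\not\perp g$. Hence
$$\mathsf F=a(1-c_n)\ge(s_0-4)^2\rho_0^2\,(1-2/\sqrt n).$$

**Part 3.** Realize $\mathcal H(s_0+1,1,1)$. Replace client $g$ by one client for each $k$-tuple of its contexts, all of equal mass. Each new client weights its contexts by their frequency in the tuple and keeps the predictor of $g$.

The context marginal is unchanged, so $\mathsf F=1-c_{s_0+1}\ge1-2/\sqrt{s_0}$. Given $g$, the entries of the tuple are independent. For $f$ of mean zero, therefore,
$$\mathbb E(\mathbb E[f\mid i])^2=\frac1k\mathbb Ef^2+\Big(1-\frac1k\Big)\mathbb E(Tf)^2\le\Big(\frac1k+\frac1{s_0^2}\Big)\mathbb Ef^2\le\frac2k\mathbb Ef^2.$$
∎

### A.4 Proof of Theorem 2

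**Part 1.** If the contexts outside $V_i$ have mass at most $\varepsilon$, then (L) gives $\mathcal I_i\subseteq\mathcal I_g^\varepsilon$. Such a client contributes at most zero to $\Gamma_\varepsilon$. By Theorem 1 and Markov's inequality, the other clients have mass at most $\min\{1,s^2\rho^2/\varepsilon\}$. Each of them gains at most $\log_2|\mathcal Y|$.

**Part 2.** Let $n$ be the largest multiple of 4 with $n+1\le s_0$. Then $n\ge4$ and $s_0\le n+4$, so $n-1\ge3s_0/8$. Put
$$a=5\varepsilon,\qquad b=\min\{1,(n-1)^2\rho_0^2/a\}.$$
Realize $\mathcal H(n,a,b)$ with $\eta=1/10$. All ranks are at most $n+1\le s_0$, and Lemma 3 gives $\rho\le\rho_0$.

A set of contexts of mass at least $1-\varepsilon$ contains the base context, since $1-a>\varepsilon$. It also omits at most a fraction $\varepsilon/a=1/5$ of $G$. By part 3 of Lemma 3, it is a spanning set.

Lemma 4 now shows that every member of $\mathcal I_g^\varepsilon$ has zero information, while clients of total mass $b$ have at least $9/10$ of a bit. Thus
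$$\Gamma_\varepsilon\ge\frac9{10}b\ge\frac9{10}\cdot\frac9{320}\min\{1,s_0^2\rho_0^2/\varepsilon\}\ge\frac1{40}\min\{1,s_0^2\rho_0^2/\varepsilon\}.$$
∎

### A.5 Proof of Theorem 3

**Part 1.** At the last level, $r_{iL}=s_i-\dim(V_i\cap U_{L-1})$. By Assumption 1, client $i$ puts weight at least $r_{iL}/s_i\ge r_{iL}/s_0$ on that level. Averaging and applying Lemma 2 gives
$$r_L/s_0\le w_L\le r_Lt_L.$$
Here $r_L>0$, and (3) gives $\sigma_L\le1/D$. Hence $1/s_0\le\rho^2+(1-\rho^2)/D$, which rearranges to the claim.

For equality, take $D$ linearly independent vectors with first coordinate 1, and one client for each subset of size $s_0$. Use equal weights and apply (2).

**Part 2.** If $D\ge s+1$, part 1 gives
$$\rho^2\ge\frac1s\Big(1-\frac{s-1}{D-1}\Big)\ge\frac1{s^2}.$$
So $\rho<1/s$ forces $D=s$. Then $V_i=Z$ for every client, and (L) applies.

**Part 3.** Apply Lemma 4 to the equality example with $s_0=s$ and $D=s+1$. When $s\equiv3\pmod4$, apply it instead to $\mathcal H(s+1,1,1)$. By Lemma 3, this configuration is balanced, has all ranks equal to $s$, and has $\rho=1/s$. ∎

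### A.6 Proof of Theorem 4

Work in the finite-dimensional span of the $z_e$, and first let $\gamma>0$. Put $\tau=\bar s/\varepsilon$, so that $\rho^2\tau\le1$. For $w\in(0,1]^K$, let $M=\gamma I+\mathbb E[w_ez_ez_e^\top]$. Choose $w$ to minimize
$$\log\det M-\tau\,\mathbb E\log w_e.$$
A minimizer exists, because the objective tends to infinity when any $w_e\to0$.

Put $x_e=\sqrt{w_e}\,M^{-1/2}z_e$. The derivative of the objective in $\log w_e$ is $\pi(e)(\|x_e\|^2-\tau)$. Hence $\|x_e\|^2\le\tau$, with equality whenever $w_e<1$.

Define $A_i=\mathbb E[x_ex_e^\top\mid i]$, $B=\mathbb EA_i$ and $m=\operatorname{tr}B=\mathbb E\|x_e\|^2$. By (1),
$$\mathbb E\|A_i-B\|^2\le\rho^2\,\mathbb E\|x_e\|^4\le\rho^2\tau m. \tag{7}$$

We next bound $m$. Let $M_i'=\mathbb E[w_ez_ez_e^\top\mid i]\preceq M_i$, and put
$$C_i=M^{-1/2}(M_i'+\gamma I)M^{-1/2}=I+A_i-B.$$
Then $C_i\succ0$, and
$$\operatorname{tr}(A_iC_i^{-1})=\operatorname{tr}\big(M_i'(M_i'+\gamma I)^{-1}\big)\le\operatorname{tr}\big(M_i(M_i+\gamma I)^{-1}\big).$$
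The right side has mean at most $\bar s$. Also, by (7),
$$\mathbb E\operatorname{tr}(A_iC_i)=m+\mathbb E\|A_i-B\|^2\le2m.$$
Cauchy–Schwarz gives $(\operatorname{tr}A_i)^2\le\operatorname{tr}(A_iC_i^{-1})\operatorname{tr}(A_iC_i)$. Taking square roots, averaging and applying Cauchy–Schwarz again gives $m^2\le2\bar sm$. So $m\le2\bar s$.

Let $E'=\{e:w_e=1\}$. Its complement has mass at most $m/\tau\le2\varepsilon$. By (7), the clients with $\|A_i-B\|>1/2$ have mass at most $4\rho^2\tau m\le8\bar s^2\rho^2/\varepsilon$. Every other client has $C_i\succeq I/2$, that is, $M\preceq2M_i'+2\gamma I$. Consequently,
$$\sum_{e\in E'}\pi(e)z_ez_e^\top\preceq M-\gamma I\preceq2M_i+\gamma I.$$
Evaluate these quadratic forms at the projection of $\psi_f$ onto the span. Since $\operatorname{pen}_e(f)=\langle\psi_f,z_e\rangle^2$, this gives the claim.

For $\gamma=0$, we have $\bar s\ge s\ge s(\gamma')$ for all $\gamma'>0$. There are finitely many possible sets of contexts and of clients. Let $\gamma'\to0$ along a sequence on which both sets are constant. ∎

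### A.7 Proof of Theorem 5

The vectors $(\Sigma_e,b_e)$ lie in a space of dimension $d(d+3)/2$, so the upper bound follows from Theorem 1. For the construction, write $d=2n+1$ with $4\mid n$.

**Overlap pattern.** The shared contexts are the signed permutation matrices $W$ given by $(Wv)_j=\zeta_jv_{\sigma(j)}$, where $\sigma$ is a permutation and $\zeta\in\{\pm1\}^n$ has product 1. The clients are the pairs $(u,v)\in G^2$. Start with the uniform distribution on triples $(u,v,W)$ such that $u^\top Wv=0$. Both marginals are uniform, and each client holds a fraction $c_n$ of these contexts.

Let $f(u,v)=\sum_{S,S'}\hat f_{S,S'}\chi_S(u)\chi_{S'}(v)$ have mean zero, where the sums run over distinct characters. Average first over $u\perp Wv$ and then over $v$. Since $\chi_S(Wv)=\chi_S(\zeta)\chi_{\sigma(S)}(v)$, this gives
$$\mathbb E[f\mid W]=\sum_S\mu_S\,\chi_S(\zeta)\,\hat f_{S,\sigma(S)}.$$
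The trivial character contributes zero. For nontrivial $S$, the set $\sigma(S)$ represents any given character with probability at most $2/\binom n2$. By orthogonality in $\zeta$ and Lemma 3,
$$\mathbb E(\mathbb E[f\mid W])^2=\sum_S\mu_S^2\,\mathbb E_\sigma\hat f_{S,\sigma(S)}^{\,2}\le\frac4{n(n-1)^3}\mathbb Ef^2. \tag{8}$$

**Distributions.** Give context $W$ the moments
$$\Sigma_W=\begin{pmatrix}1&0&0\\0&I&W/2\\0&W^\top/2&I\end{pmatrix}\succ0,\qquad b_W=(1,0,\dots,0)^\top.$$
For client $i=(u,v)$, put $\theta_i=(1,u,v)/d$. Then
$$\theta_i^\top(\Sigma_W\theta_i-b_W)=u^\top Wv/d^2.$$
The equation $\theta^\top(\Sigma\theta-b)=0$ is necessary for the invariance of $\theta$ with any featurizer, and it is sufficient with $\Phi=\theta^\top$. So $\theta_i$ is invariant on exactly those shared contexts that client $i$ holds.

Let $Z_i$ be the hyperplane $\{(\Sigma,b):\theta_i^\top\Sigma\theta_i=\theta_i^\top b\}$. Its points with $\Sigma\succ0$ form a nonempty open subset of it. Choose finitely many such points that span $Z_i$, and add them as contexts held only by client $i$. Give them total conditional weight $n^{-4}$, and scale the other weights by $1-n^{-4}$.

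Realize every context as a centered Gaussian with $\operatorname{Var}Y=1+b^\top\Sigma^{-1}b$. On the contexts of client $i$, the residual $Y-\theta_i^\top X$ is uncorrelated with $\theta_i^\top X$, and hence independent of it.

**Verification.** An added context determines its client, and the law of the client given $W$ is unchanged. By (8) and $n\ge4$,
$$\rho^2\le\frac4{n(n-1)^3}+\frac1{n^4}\le\frac{11}{n^4}.$$
Since $d\le9n/4$, this gives $\rho\le17/d^2$.

Suppose that $\theta\ne0$ is invariant on all contexts of client $i$. Then the functional $(\Sigma,b)\mapsto\theta^\top\Sigma\theta-\theta^\top b$ vanishes on $Z_i$. Hence $(\theta\theta^\top,\theta)=c\,(\theta_i\theta_i^\top,\theta_i)$ for some $c\ne0$. This forces $c^2=c$, so $\theta=\theta_i$.

Finally, $\mathsf F\ge(1-n^{-4})(1-c_n)=1-O(d^{-1/2})$. ∎
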